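# A Short Proof of Asymptotic Normality for Pessimistic Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic model selection (PMS) ranks offline reinforcement learning models by lower confidence limits for their values. These limits rest on a central limit theorem of Yang, Qi, Cui and Chen, whose proof combines an expansion with three remainders, Freedman's inequality and a martingale limit theorem. In this work, we give a short proof that needs none of the three. The estimated density ratio stays inside the martingale, which leaves one remainder and a deterministic bound for it. A single elementary variance calculation then controls both this remainder and the estimated variance. The printed theorem leaves two conditions unstated, and we show by examples that it is false without them. We prove it for the full range of rates and trajectory lengths that these examples leave open.

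## 1 Introduction

In offline reinforcement learning, candidate models have to be compared using logged trajectories alone. Yang et al. (2021) proposed to split the data into chunks, train each model on the earlier chunks, and evaluate it on the next one with a doubly robust estimator. Their main result, Theorem 1, states that a weighted average of these evaluations is asymptotically normal when the number or the length of the trajectories grows. PMS then selects the model with the largest lower confidence limit.

The proof has to deal with two obstacles. The learned policy need not converge, and a chunk may continue the trajectories on which the model was trained. The original argument therefore studies several sums of dependent terms conditionally on the training data.

In this work, we show that it is enough to condition on the past in one place, where the Bellman equation applies. Our contributions are as follows.

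- We prove the theorem in its original setting of finite state and action spaces, for every admissible split of the data (Theorem 1). The only limit theorems quoted are those of Lévy and Slutsky.
- We identify what the printed statement omits: consistency of the Q-function estimator, and irreducibility or a restriction on the trajectory length. Theorem 2 and Proposition 1 determine exactly what is needed.
- With bounded rewards, we remove the requirement that the density ratio be bounded away from zero. That requirement excludes deterministic policies whenever the data explore more than one action.

## 2 Related Work

**Sequential Value Inference:** Luedtke and van der Laan (2016) obtained a martingale by evaluating each learned policy on fresh data and weighting by inverse standard deviations. Shi et al. (2022) carried this idea to Markov decision processes. Yang et al. (2021) combined it with the doubly robust expansion of Kallus and Uehara (2022). Theirs is the only earlier proof of this theorem that we know, and we keep its martingale structure. Wei (2025) analyzes a related tabular estimator that evaluates whole trajectories and needs their number to grow. The bias bound there is the population analogue of our bound (8). Lu et al. (2026) treat the optimal average reward with a different estimator, using mixing conditions and a martingale central limit theorem.

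**Proof Techniques:** Writing the error as noise with estimated weights plus an imbalance term is standard for balancing estimators (Athey et al., 2018; Hirshberg and Wager, 2021). Our variance calculation uses the Poisson equation, as in Gordin and Lifšic (1978). The product used to compute the characteristic function is due to Salem and Zygmund (1947), and McLeish (1974) applied it to martingales. None of these devices is new. Our contribution is to combine them so that the separate conditional estimates of the original proof are no longer needed.

## 3 Background and Notations

Consider a Markov decision process (MDP) with finite state space $\mathcal S$, finite action space $\mathcal A$ and discount factor $0\le\gamma<1$. Given the past, $A_t$ is drawn from a behavior policy $b(\cdot\mid S_t)$, and $(R_t,S_{t+1})$ is drawn from a fixed kernel depending on $(S_t,A_t)$. We observe $n$ independent and identically distributed trajectories with transitions
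$$Z_{i,t}=(S_{i,t},A_{i,t},R_{i,t},S_{i,t+1}),\qquad 1\le i\le n,\quad 0\le t<T.$$
The data are stationary (Assumption 1), so all transitions $Z=(S,A,R,S')$ have the same law $P$. We write $Ph$ for the integral of $h$ over $Z$, with any fitted quantities held fixed. The law of $(S,A)$ is $p_\infty$, and $\|\cdot\|_2$ is the norm of $L^2(p_\infty)$.

Fix a reference distribution $\nu$ on $\mathcal S$. For a policy $\pi$ and a function $f$ on $\mathcal S\times\mathcal A$, put
$$\Lambda^\pi f=(1-\gamma)\sum_{s,a}\nu(s)\pi(a\mid s)f(s,a),\qquad D^\pi f=\gamma\sum_{a'}\pi(a'\mid S')f(S',a')-f(S,A).$$
Let $Q^\pi$ be the Q-function of $\pi$. The value of $\pi$ is $\mathcal V(\pi)=\Lambda^\pi Q^\pi$, and $\pi^*$ denotes a maximizer of $\mathcal V$. The Bellman equation reads
$$\mathbb E[R+D^\pi Q^\pi\mid S,A]=0.\tag{1}$$

Let $d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr^\pi(S_t=s,A_t=a)$, where $S_0\sim\nu$. The ratio function is $\omega^\pi=d^\pi/p_\infty$. As in Yang et al. (2021), it is taken to be well defined, so $p_\infty>0$ (see also Appendix A). A telescoping sum gives the identity of Liu et al. (2018):
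$$P(\omega^\pi D^\pi f)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E^\pi[\gamma f(S_{t+1},A_{t+1})-f(S_t,A_t)]=-\Lambda^\pi f.\tag{2}$$

## 4 Sequential Value Estimation in PMS

The theorem concerns one candidate model at a time, so we omit the model index. The indices $(i,t)$ are partitioned in advance into chunks $J_1,\dots,J_O$ of size $m=nT/O$, where $O\ge2$. The partition respects time: if $(i,t)$ is in an earlier chunk than $(i,t')$, then $t<t'$. Limits are taken as $nT\to\infty$ with the MDP and $O$ fixed.

From the first $o$ chunks, the model produces a policy $\hat\pi_o$ and estimates $\hat Q_o,\hat\omega_o$ of $Q_o=Q^{\hat\pi_o}$ and $\omega_o=\omega^{\hat\pi_o}$. Its final policy is $\hat\pi=\hat\pi_O$. Write $\Lambda_o,D_o$ for the operators of $\hat\pi_o$. For $1\le o<O$, let $\mathbb P_o$ be the empirical distribution of the next chunk $J_{o+1}$, and define
$$\hat\xi_o=\hat\omega_o\,(R+D_o\hat Q_o),\qquad \hat{\mathcal V}_o=\Lambda_o\hat Q_o+\mathbb P_o\hat\xi_o,\qquad \hat\sigma_o^2=\mathbb P_o\hat\xi_o^2,\qquad \sigma_o^2=P\hat\xi_o^2.$$
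With sums over $1\le o<O$, the PMS estimator and its scale are
$$\hat{\mathcal V}=\frac{\sum_o\hat{\mathcal V}_o/\hat\sigma_o}{\sum_o1/\hat\sigma_o},\qquad \hat\sigma=\frac{O-1}{\sum_o1/\hat\sigma_o}.$$
The statistic of interest is
$$\mathcal T=\frac{\sqrt{nT(O-1)/O}\,\{\hat{\mathcal V}-\mathcal V(\hat\pi)\}}{\hat\sigma}=\sqrt{\frac m{O-1}}\sum_o\frac{\hat{\mathcal V}_o-\mathcal V(\hat\pi)}{\hat\sigma_o}.\tag{3}$$

### 4.1 Difficulties and Challenges

The original proof replaces both $\hat Q_o$ and $\hat\omega_o$ by their targets. This creates three remainders, one for each estimation error and one for their product. Each calls for a moment bound given the training data. The remainder for $\hat Q_o$ is delicate, because its summands are not martingale differences. A further concentration argument is then used for the variance.

### 4.2 A Decomposition with One Remainder

By (1), the true Bellman residual has mean zero under any weight depending on $(S,A)$. There is thus no need to replace $\hat\omega_o$. Define
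$$\xi_o=\hat\omega_o\,(R+D_oQ_o),\qquad g_o=D_o(\hat Q_o-Q_o).$$
Then $\hat\xi_o=\xi_o+\hat\omega_og_o$, and (2) gives $\Lambda_o(\hat Q_o-Q_o)=-P(\omega_og_o)$. Hence
$$\hat{\mathcal V}_o-\mathcal V(\hat\pi_o)=\mathbb P_o\xi_o+\{\mathbb P_o(\hat\omega_og_o)-P(\omega_og_o)\}.\tag{4}$$
The first term is an average of martingale differences. The second involves the new chunk only through the frequencies of the finitely many triples $(s,a,s')$. A bound on these frequencies applies to all functions at once, so dependence between the chunk and the fitted functions does not matter.

## 5 Theoretical Results

We use $c$ and $C$ for positive constants that do not depend on $n$ or $T$. Assumptions 3–5 are imposed for all $1\le o<O$.

**Assumption 1.** Each trajectory is stationary, with state-action law $p_\infty$.

**Assumption 2.** For some $\kappa>1/2$ and all $1\le o\le O$, $\ \mathbb E|\mathcal V(\hat\pi_o)-\mathcal V(\pi^*)|\le Cm^{-\kappa}$.

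**Assumption 3.** For some $\kappa_1\ge0$, $\|\hat Q_o-Q_o\|_2=O_p(m^{-\kappa_1})$. Almost surely, $|\hat Q_o|\le C$.

**Assumption 4.** For some $\kappa_2\ge0$ with $\kappa_1+\kappa_2>1/2$, $\|\hat\omega_o-\omega_o\|_2=O_p(m^{-\kappa_2})$. Almost surely, $|\hat\omega_o|\le C$ and $|R|\le C$.

**Assumption 5.** Almost surely, $\sigma_o$ and $\hat\sigma_o$ lie in $[c,C]$.

These follow from Assumptions 1–5 of Yang et al. (2021), together with the condition $\kappa_1+\kappa_2>1/2$ stated in their text. The only change is a weakening of Assumption 4, explained in Appendix A. We also need a condition that is not printed there.

**Assumption 6.** We have $\kappa_1>0$. Moreover, either $T$ stays bounded or the state chain under $b$ is irreducible.

The original proof uses $\kappa_1>0$ to discard its second remainder, and its bound on that remainder presupposes some ergodicity. For growing $T$, the works it builds on assume mixing (Kallus and Uehara, 2022) or geometric ergodicity (Shi et al., 2022). Assumption 6 allows periodic chains, a single trajectory, and $\kappa_2=0$. Section 6 shows that neither of its two parts can simply be dropped.

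**Theorem 1.** *Under Assumptions 1–6,*
$$\frac{\sqrt{nT(O-1)/O}\,\{\hat{\mathcal V}-\mathcal V(\hat\pi)\}}{\hat\sigma}\Longrightarrow\mathcal N(0,1).$$

Theorem 1 justifies the confidence limits by which PMS ranks its candidates. The proof is in Appendix B.

## 6 Two Refinements

In this section, we determine how far Assumption 6 can be relaxed. Neither result is used in the proof of Theorem 1. First, reducible chains are allowed if the trajectories are not too long.

**Theorem 2.** *The conclusion of Theorem 1 holds under Assumptions 1–5 whenever*
$$T=o\{(nT)^{2\kappa_1}\}.\tag{5}$$

Second, the conclusion can fail in the remaining cases.

**Proposition 1.** *Let $O=2$. Each of the following occurs for some MDP and estimators satisfying Assumptions 1–5, with $\kappa_2$ arbitrarily large.*

*(a) The chain is irreducible, $\kappa_1=0$, and $\mathcal T\Longrightarrow\mathcal N(0,1/5)$.*

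*(b) The exponent $\kappa_1>0$ is any prescribed number, and $\mathcal T\Longrightarrow\mathcal N(0,1)$ only if (5) holds.*

*(c) The state space is $[0,1]$ instead of finite, Assumption 6 holds, and $\mathcal T\to-\infty$ in probability.*

Thus the printed statement is valid for irreducible chains exactly when $\kappa_1>0$, and for general chains exactly when (5) holds. Part (c) shows that any proof under these assumptions must use a restriction on the state space.

## 7 Conclusion

Asymptotic normality of the PMS estimator follows from the identity (4), a variance bound for transition frequencies, and a bounded product with mean one. The same argument gives the exact range in which the original statement holds.

## References

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. B* 80, 597–623.

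Gordin, M. I. and Lifšic, B. A. (1978). The central limit theorem for stationary Markov processes. *Soviet Math. Dokl.* 19, 392–394.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49, 3206–3227.

Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Oper. Res.* 70, 3282–3302.

Liu, Q., Li, L., Tang, Z. and Zhou, D. (2018). Breaking the curse of horizon: infinite-horizon off-policy estimation. *NeurIPS* 31.

Lu, N., Lee, E., Ao, R., Simchi-Levi, D. and Lu, J. (2026). Optimal value inference for reinforcement learning. arXiv:2609.09981.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44, 713–742.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* 2, 620–628.

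Salem, R. and Zygmund, A. (1947). On lacunary trigonometric series. *Proc. Natl. Acad. Sci. USA* 33, 333–338.

Shi, C., Zhang, S., Lu, W. and Song, R. (2022). Statistical inference of the value function for reinforcement learning in infinite-horizon settings. *J. R. Stat. Soc. B* 84, 765–793.

Wei, H. (2025). Semiparametric off-policy inference for optimal policy values under possible non-uniqueness. arXiv:2505.13809.

Yang, C.-H. H., Qi, Z., Cui, Y. and Chen, P.-Y. (2021). Pessimistic model selection for offline deep reinforcement learning. arXiv:2111.14346. Later published in *UAI 2023*, PMLR 216, 2379–2389. Our comments refer to the 2021 version.

## A Comments on the Assumptions

**Bounded rewards.** The original Assumption 4 does not mention rewards, but it bounds $\omega_o$ and $\hat\omega_o$ above and away from zero. This implies our version. Fix any one sample size and a transition $Z$ in $J_2$. Almost surely,
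$$c\,|R+D_1\hat Q_1|\le|\hat\xi_1(Z)|\le\sqrt m\,\hat\sigma_1\le C\sqrt m .$$
Since $\hat Q_1$ is bounded, so is $R$. The law of $R$ does not depend on the sample size, so the same bound holds for all $n$ and $T$.

**Zeros of $p_\infty$.** One could ask only that $d^\pi$ vanish outside the support $\mathcal X$ of $p_\infty$, for $\pi=\hat\pi_o$, and read the original Assumption 4 on $\mathcal X$. Then $\mathcal X$ is also the support of $d^\pi$. With $p$ the transition kernel,
$$d^\pi(s',a')\ge\gamma\, d^\pi(s,a)\,p(s'\mid s,a)\,\pi(a'\mid s'),$$
so $D_of$ almost surely involves only values of $f$ on $\mathcal X$. Our proofs then apply with all maxima restricted to pairs and triples of positive probability, and with the chain restricted to the states it visits.

**The scale $\hat\sigma$.** Yang et al. (2021) print $\sigma_o$ in the definition of $\hat\sigma$ and use $\hat\sigma_o$ in their proof. By (9) below, Theorem 1 holds for both versions.

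## B Technical Proofs

*Notations.* For a signed measure $\mu$ on transitions, let
$$\|\mu\|_*=\sum_{x\in\mathcal S\times\mathcal A\times\mathcal S}\ \sum_{j=0}^2\big|\mu\big(R^j\,\mathbf 1\{(S,A,S')=x\}\big)\big|.$$
If $h=h_0+h_1R+h_2R^2$, where the $h_j$ are functions of $(S,A,S')$ bounded by $B$, then
$$|\mu h|\le B\|\mu\|_*.\tag{6}$$
This inequality is deterministic, so $h$ may depend on the data in any way.

**Lemma 1.** *Under Assumptions 1 and 6 with bounded rewards, $\|\mathbb P_o-P\|_*=O_p(m^{-1/2})$.*

**Proof of Lemma 1.** The sum defining $\|\cdot\|_*$ is finite. It therefore suffices to prove $\mathbb E(\mathbb P_oh)^2\le C/m$ for each fixed bounded $h$ with $Ph=0$. Since the partition respects time, a chunk meets each trajectory in an interval. The sums of $h$ over these intervals are independent and centered, and the lengths add up to $m$. So we need only show that the sum over an interval of length $\ell\ge1$ has second moment at most $C\ell$.

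If $T$ is bounded, this holds because the second moment is at most $C\ell^2\le CT\ell$.

Otherwise, the transition matrix $M$ of the state chain is irreducible, so the kernel of $I-M$ consists of the constants. By counting dimensions, the range of $I-M$ consists of all functions with stationary mean zero. Choose $u$ with $(u-Mu)(s)=\mathbb E[h(Z)\mid S=s]$. Along a trajectory, the variables
$$h(Z_t)+u(S_{t+1})-u(S_t)$$
are then bounded martingale differences. Their sum over the interval has second moment at most $C\ell$, and it differs from the sum of $h(Z_t)$ by at most $2\|u\|_\infty$. ∎

**Proof of Theorem 1.**

*Step 1: the remainder and the variances.* Since $p_\infty$ is positive on a finite set,
$$\|g_o\|_\infty\le2\|\hat Q_o-Q_o\|_\infty\le C\|\hat Q_o-Q_o\|_2=O_p(m^{-\kappa_1}).\tag{7}$$
The remainder in (4) equals $(\mathbb P_o-P)(\hat\omega_og_o)+P\{(\hat\omega_o-\omega_o)g_o\}$. By (6),
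$$\big|\hat{\mathcal V}_o-\mathcal V(\hat\pi_o)-\mathbb P_o\xi_o\big|\le\|g_o\|_\infty\big(C\|\mathbb P_o-P\|_*+\|\hat\omega_o-\omega_o\|_2\big)=o_p(m^{-1/2}),\tag{8}$$
where the last step uses (7), Lemma 1, $\kappa_1>0$ and $\kappa_1+\kappa_2>1/2$.

The functions $\xi_o$ and $\hat\xi_o$ are bounded and differ by $\hat\omega_og_o$. Also, $\hat\xi_o^2$ is a quadratic in $R$ with bounded coefficients. Therefore
$$|\mathbb P_o\xi_o^2-\hat\sigma_o^2|\le C\|g_o\|_\infty=o_p(1),\qquad|\hat\sigma_o^2-\sigma_o^2|\le C\|\mathbb P_o-P\|_*=o_p(1).\tag{9}$$

*Step 2: the leading term.* List the $N=(O-1)m$ transitions of $J_2,\dots,J_O$ as $Z^{(1)},\dots,Z^{(N)}$, chunk by chunk and by increasing time within each chunk. Let $\mathcal F_k$ be generated by the initial states, any independent randomness used in fitting, the first chunk, and $Z^{(1)},\dots,Z^{(k)}$. When $Z^{(k)}$ belongs to $J_{o+1}$, set
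$$X_k=\frac{\xi_o(Z^{(k)})}{\sigma_o\sqrt N}.$$
Both $\xi_o$ and $\sigma_o$ are $\mathcal F_{k-1}$-measurable. The trajectories are independent and each is revealed in time order. Hence, given $\mathcal F_{k-1}$, the transition $Z^{(k)}$ is one step of the MDP from a known state, and (1) gives $\mathbb E[X_k\mid\mathcal F_{k-1}]=0$. By Assumption 5 and (9),
$$|X_k|\le\frac C{\sqrt N},\qquad\sum_kX_k^2=\frac1{O-1}\sum_o\frac{\mathbb P_o\xi_o^2}{\sigma_o^2}=1+o_p(1).$$

Fix $\lambda\in\mathbb R$ and let $W=\prod_k(1+\mathrm i\lambda X_k)$. Successive conditioning gives $\mathbb EW=1$, and $|W|^2=\prod_k(1+\lambda^2X_k^2)\le e^{\lambda^2C^2}$. Since $\log(1+\mathrm ix)=\mathrm ix+x^2/2+O(|x|^3)$ for small real $x$,
$$W=\exp\Big\{\mathrm i\lambda\sum_kX_k+\frac{\lambda^2}2\sum_kX_k^2+O(N^{-1/2})\Big\}.$$
Thus $e^{\mathrm i\lambda\sum_kX_k}-e^{-\lambda^2/2}W$ is bounded and tends to zero in probability. Taking expectations gives $\mathbb Ee^{\mathrm i\lambda\sum_kX_k}\to e^{-\lambda^2/2}$. By Lévy's continuity theorem, $\sum_kX_k\Longrightarrow\mathcal N(0,1)$.

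*Step 3: conclusion.* Assumption 2 and Markov's inequality give $\mathcal V(\hat\pi_o)-\mathcal V(\hat\pi)=o_p(m^{-1/2})$. Also $\sqrt m\,\mathbb P_o\xi_o=O_p(1)$, because $\mathbb P_o\xi_o$ is an average of $m$ bounded martingale differences. Inserting (8) into (3) and then using (9) and Assumption 5, we obtain
$$\mathcal T=\sqrt{\frac m{O-1}}\sum_o\frac{\mathbb P_o\xi_o}{\hat\sigma_o}+o_p(1)=\sum_kX_k+o_p(1).$$
Slutsky's theorem completes the proof. ∎

**Proof of Theorem 2.** Condition (5) forces $\kappa_1>0$. The bound $CT\ell$ in the proof of Lemma 1 holds for every stationary chain and gives $\|\mathbb P_o-P\|_*=O_p(\sqrt{T/m})$. By (5) and (7), the estimate (8) still holds, as does the first part of (9). It remains to replace $\sigma_o$ by a normalizer for which the second part of (9) holds.

A finite chain with a positive stationary law splits into closed irreducible classes. Each trajectory stays in the class of its initial state. Given these classes, the trajectories are independent, and each is stationary and irreducible on its class. Let $\bar P_o$ be the conditional mean of the measure $\mathbb P_o$ given the classes. The proof of Lemma 1, with $h$ centered separately on each class, gives $\|\mathbb P_o-\bar P_o\|_*=O_p(m^{-1/2})$.

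Put $\bar\sigma_o^2=\max\{c^2,\bar P_o\hat\xi_o^2\}$, with $c$ from Assumption 5. It is bounded above and away from zero, and it is determined by the initial states and the fit from the first $o$ chunks. Since $\hat\sigma_o\ge c$,
$$|\hat\sigma_o^2-\bar\sigma_o^2|\le|(\mathbb P_o-\bar P_o)\hat\xi_o^2|=o_p(1).$$
Steps 2 and 3 now apply with $\bar\sigma_o$ in place of $\sigma_o$. ∎

**Proof of Proposition 1.** In each example there is one action, $\nu$ is the stationary law of the states, and the rewards are independent fair signs, independent of the states. Hence $Q_1=0$, $\omega_1=1$, and the only policy has value zero. We take $\hat\omega_1=1$, so Assumptions 1, 2 and 4 hold, and $\mathcal T=\sqrt m\,\hat{\mathcal V}_1/\hat\sigma_1$. In each case $1/2\le|\hat\xi_1|\le3$ almost surely, both under $P$ and on the second chunk, which gives Assumption 5.

(a) Take one state and $\hat Q_1=2/(1-\gamma)$, so Assumption 3 holds with $\kappa_1=0$. Then $\hat\xi_1=R-2$ and $\hat{\mathcal V}_1=\mathbb P_1R$, while $\hat\sigma_1^2\to5$ in probability. Hence $\mathcal T\Longrightarrow\mathcal N(0,1/5)$.

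(b) Take two equally likely absorbing states $\pm1$. Let $\hat Q_1(s)=\theta s/(1-\gamma)$ with $\theta=m^{-\kappa_1}/2$, so Assumption 3 holds. Then $\hat\xi_1=R-\theta S$, $|\hat\sigma_1-1|\le\theta\to0$, and
$$\hat\sigma_1\mathcal T=G-\theta Y,\qquad G=\sqrt m\,\mathbb P_1R,\qquad Y=m^{-1/2}\sum_i\ell_iS_{i,0},$$
where $\ell_i$ counts the transitions of trajectory $i$ in $J_2$. Here $G\Longrightarrow\mathcal N(0,1)$, and $G$ is independent of $Y$. If $\mathcal T\Longrightarrow\mathcal N(0,1)$, the characteristic function of $\theta Y$ must tend to one, so $\theta Y\to0$ in probability.

On the other hand, $v=\mathbb EY^2=\sum_i\ell_i^2/m\ge m/n=T/2$. As $Y$ is a weighted sum of independent signs, $\mathbb EY^4\le3v^2$. By the Cauchy–Schwarz inequality,
$$v/2\le\mathbb E[Y^2\mathbf 1\{Y^2\ge v/2\}]\le\{3v^2\Pr(Y^2\ge v/2)\}^{1/2}.$$
Hence $\Pr(Y^2\ge T/4)\ge1/12$. It follows that $\theta^2T\to0$, which is (5).

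(c) Let all states be independent and uniform on $[0,1]$. Take $T=2$, with the transitions at time $0$ in $J_1$ and those at time $1$ in $J_2$. The first chunk reveals $S_{1,1},\dots,S_{n,1}$. Let $\hat Q_1$ equal $1/2$ at these points and zero elsewhere. Then $\|\hat Q_1-Q_1\|_2=0$, so Assumptions 3 and 6 hold with any $\kappa_1>0$. However, $\hat{\mathcal V}_1=\mathbb P_1R-1/2$ almost surely, and so $\mathcal T\to-\infty$ in probability. ∎
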